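# Anchored iterations with relatively compact perturbations: a nonlinear modulated ergodic theorem in reflexive, uniformly Gâteaux smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\beta_nu_n+(1-\beta_n)(\alpha_nTx_n+(1-\alpha_n)x_n)$ when the anchors $u_n$ form a relatively compact sequence that need not converge. The space $E$ is reflexive with a uniformly Gâteaux differentiable norm. The mapping $T$ has a fixed point and is Lipschitz pseudocontractive, or nonexpansive when $\alpha_n=1$. The parameters satisfy size and slow variation conditions of the usual kind.

We prove that the iterates are relatively compact, and that their asymptotic behaviour depends on the anchors only through weighted Fourier means. If these means converge, the iterates approach a single almost periodic orbit in norm. If the limits also vanish at nonzero frequencies, the iterates converge strongly to a fixed point. In complex spaces, each condition is necessary for its conclusion to hold for all $T$. The method also gives a nonlinear splitting theorem of Jacobs–de Leeuw–Glicksberg type.

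We use the fixed point property of $L^2(\mu;E)$. It is classical for uniformly convex or uniformly smooth $E$, and in general follows from a recent preprint.

**Keywords:** Pseudocontractive mapping, perturbation, strong convergence, almost periodic orbit, modulated ergodic theorem.

**MSC:** 47H09, 47H20, 47J25, 47A35.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a smooth real Banach space $E$. For $x\in E$, let $j(x)\in E^*$ be the unique functional with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. A mapping $T:K\to K$ is *pseudocontractive* if
$$\langle Tx-Ty,j(x-y)\rangle\le\|x-y\|^2,\qquad x,y\in K.$$
Nonexpansive mappings have this property. We write $F(T)$ for the fixed point set.

Chidume and Mutangadura [6] showed that Mann's iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n \tag{1.1}$$
can diverge for a Lipschitz pseudocontraction. One remedy is to pull each iterate slightly towards an anchor. This was done in Hilbert spaces by Bruck [4] and Schu [25], and in Banach spaces in [7, 8]. The Banach space theory rests on the convergence of an implicit path, due to Reich [22] and Morales and Jung [20].

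To allow for inexact computation, Yao, Zhu, Kang and Liou let the anchor vary:
$$x_{n+1}=\beta_nu_n+(1-\beta_n)\bigl(\alpha_nTx_n+(1-\alpha_n)x_n\bigr),\qquad x_0,u_n\in K. \tag{1.2}$$

**Theorem 1.1** ([31]). *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let the bounded closed convex subsets of $K$ have the fixed point property for nonexpansive mappings. Let $T$ be Lipschitz pseudocontractive with $F(T)\ne\emptyset$. Suppose that $\alpha_n,\beta_n\in(0,1)$, that $\sum\beta_n=\infty$, that $\beta_n$, $\beta_n/\alpha_n$ and $\alpha_n^2/\beta_n$ tend to $0$, and that*
$$\frac1{\beta_n}\left|\frac{1-\beta_{n-1}}{1-\beta_n}-\frac{\alpha_n\beta_{n-1}}{\alpha_{n-1}\beta_n}\right|\to0. \tag{1.3}$$
*If $u_n\to u$, then $x_n\to Qu$.*

Here $Q$ is the sunny nonexpansive retraction onto $F(T)$. Thus $Qu$ is the only fixed point satisfying
$$\langle u-Qu,j(Qu-p)\rangle\ge0,\qquad p\in F(T). \tag{1.4}$$

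For nonexpansive $T$, $\alpha_n=1$ and a constant anchor, (1.2) is Halpern's iteration [14]. The convergence theorems of Wittmann [29] and of Shioji and Takahashi [26] are nonlinear versions of the mean ergodic theorem. Indeed, if $T$ is linear, $\alpha_n=1$ and $\beta_n=1/(n+2)$, then
$$x_n=\frac1{n+1}\Bigl(T^nx_0+\sum_{k<n}T^{n-1-k}u_k\Bigr).$$
Linear ergodic theory can also handle weights that do not converge, through the modulated ergodic theorem.

**Theorem 1.2** (see [12, 18]). *Let $\{a_k\}$ be a bounded complex sequence. The averages $n^{-1}\sum_{k\le n}a_kT^kv$ converge in norm for all linear contractions $T$ on complex reflexive spaces and all vectors $v$ if and only if $n^{-1}\sum_{k\le n}a_k\lambda^k$ converges whenever $|\lambda|=1$.*

Errors in a computation need not die out, so it is natural to ask for a nonlinear counterpart.

**Question 1.3.** *How does (1.2) behave when $\{u_n\}$ does not converge? Exactly which perturbations preserve strong convergence to a fixed point?*

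The usual proofs do not apply, since even $\|x_n-Tx_n\|$ need not tend to zero. Recent work on stochastic Halpern iterations, such as [16], estimates this residual under probabilistic assumptions on the errors.

In this paper we answer Question 1.3 for relatively compact perturbations, in reflexive spaces with a uniformly Gâteaux differentiable norm. Our parameter conditions are weaker than those of Theorem 1.1, and neither $K$ nor $T$ is assumed compact.

Theorem 3.1 shows that the iterates are relatively compact and describes their limits through Fourier means of $\{u_n\}$. Theorem 3.2 shows that these conditions are exact in complex spaces: a perturbation that defeats some nonlinear $T$ already defeats a scalar multiple of the identity. Theorem 3.3 splits each orbit into an almost periodic orbit and a remainder that is negligible in a dual, averaged sense. It applies to Mann's iteration with square summable, nonsummable steps.

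The main new tool is Lemma 2.6. The method of [22, 27] finds a fixed point by minimizing an asymptotic distance over points of $K$. We minimize over $K$-valued functions of time instead. The distribution of a suitable minimizer is an invariant measure, and its tightness supplies compact invariant sets.

## 2. Preliminaries

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $v$, the limit of $(\|x+sv\|-\|x\|)/s$ as $s\to0$ exists uniformly over $\|x\|=1$. Then $j$ is norm-to-weak\* uniformly continuous on bounded sets. Consequently,
$$(v,x)\mapsto\langle v,j(x)\rangle\ \text{ is uniformly continuous on } C\times B \tag{2.1}$$
for compact $C$ and bounded $B$. We also use the inequality
$$\|x+v\|^2\le\|x\|^2+2\langle v,j(x+v)\rangle. \tag{2.2}$$

Unless stated otherwise, we make the following assumption.

**(H)** $E$ is reflexive with a uniformly Gâteaux differentiable norm, $T:K\to K$ has a fixed point $p$, and we are in one of two cases:

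- **(P)** $T$ is pseudocontractive and $L$-Lipschitz. We put $G=\mathbb R$ and $\Omega=\mathbb R$.
- **(N)** $T$ is nonexpansive. We put $G=\mathbb Z$ and $\Omega=(-\pi,\pi]$.

The parameters $\alpha_n\in(0,1]$, $\beta_n\in(0,1)$ and $\theta_n=\beta_n/((1-\beta_n)\alpha_n)$ satisfy:

- **(A1)** $\sum\beta_n=\infty$ and $\theta_n\to0$;
- **(A2)** $|\theta_n-\theta_{n-1}|=o(\beta_n)$, or $\sum|\theta_n-\theta_{n-1}|<\infty$;
- **(A3)** $\alpha_n^2/\beta_n\to0$ in case (P), and $\alpha_n=1$ in case (N).

Define
$$t_n=\sum_{k<n}\alpha_k,\qquad q_n=\prod_{k<n}(1-\beta_k),\qquad w_{nk}=\frac{\beta_kq_n}{q_{k+1}},\qquad W_n(a_k)=\sum_{k<n}w_{nk}a_k.$$
Since $\beta_n\le\theta_n\alpha_n$, we have $\beta_n\to0$ and $t_n\to\infty$. Moreover $q_n\to0$ and $\sum_{k<n}w_{nk}=1-q_n$, and $a_k\to0$ implies $W_n(a_k)\to0$. The *Fourier means* of $\{u_n\}$ are
$$c_n(\omega)=W_n\bigl(e^{-i\omega t_{k+1}}u_k\bigr)\in E+iE,\qquad\omega\in\Omega.$$

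We attach to $T$ a semigroup $S(s)$, $s\in G_+=G\cap[0,\infty)$. In case (N), $S(s)=T^s$. In case (P), $S(s)a$ is the solution of $y'=Ty-y$, $y(0)=a$. Picard iteration in
$$y(s)=e^{-s}a+\int_0^se^{r-s}Ty(r)\,dr$$
gives a unique global solution in $K$. Two solutions satisfy $\frac d{ds}\|y-\tilde y\|^2\le0$, so $S(s)$ is nonexpansive. Put $\Lambda=1+L$. Since $\|y'\|\le\Lambda\|y-p\|\le\Lambda\|a-p\|$, we get
$$\begin{aligned}\|S(s)a-S(s')a\|&\le\Lambda|s-s'|\,\|a-p\|,\\ \|S(s)a-a-s(Ta-a)\|&\le\Lambda^2s^2\|a-p\|.\end{aligned} \tag{2.3}$$

A set $D$ is *invariant* if $S(s)D\subset D$ for all $s\in G_+$. An *almost periodic orbit* is a map $\xi:G\to K$ with relatively compact range such that $\xi(t+s)=S(s)\xi(t)$ for $t\in G$, $s\in G_+$. Let $\mathcal A$ be the set of these orbits, and $\mathcal A(D)$ the set of those lying in $D$. The constant orbits are the fixed points of $T$.

**Lemma 2.1** ([21]). *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.*

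This result is from a 2026 preprint, which is accompanied by a Lean formalization. We use it once, in the Bochner space $L^2(\mu;E)$ of a probability measure. If $E$ is uniformly convex or uniformly smooth, then so is $L^2(\mu;E)$, by [10] and duality. The classical fixed point theorems [13] then suffice.

The next lemma is in the spirit of Dafermos and Slemrod [9].

**Lemma 2.2.** *For $\xi,\eta\in\mathcal A$, the number $d(\xi,\eta)=\|\xi(t)-\eta(t)\|$ does not depend on $t$, and $\xi$ is almost periodic in Bohr's sense. If $D$ is compact and $S(s)D=D$ for all $s\in G_+$, then each evaluation $\xi\mapsto\xi(t)$ is an isometry of $\mathcal A(D)$ onto $D$.*

*Proof.* A nonexpansive surjection of a compact metric space is an isometry. Applying this to the closure of $\xi(G)\cup\eta(G)$ gives the first claim. In particular, the set of translates of $\xi$, with the supremum metric, is isometric to $\xi(G)$. It is therefore totally bounded, which is Bochner's criterion for almost periodicity. Finally, the isometries $S(s)|_D$ extend to a group indexed by $G$, which gives the last claim. □

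Fix $s\in G_+$, and define indices $a,b$ by $t\in[t_a,t_{a+1})$ and $t+s\in[t_b,t_{b+1})$. Then
$$t_{b+1}-t_{a+1}\to s\qquad(t\to\infty). \tag{2.4}$$
In case (N) the two sides are equal, and in case (P) we use $\alpha_n\to0$.

**Lemma 2.3.** *Let $f_n=w_{nk}/\alpha_k$ on $[t_k,t_{k+1})$ for $k<n$, and $f_n=0$ elsewhere on $\mathbb R$. Then $\int|f_n(t-s)-f_n(t)|\,dt\to0$ for each $s$. If $\psi:G\to\mathbb C$ is almost periodic, then $W_n(\psi(t_{k+1}))$ converges to its Bohr mean $M(\psi)$.*

*Proof.* We have $w_{nk}/\alpha_k=\theta_kq_n/q_k$. The variation of $f_n$ is twice the sum of its downward jumps. Since $1/q_k$ increases,
$$\operatorname{Var}f_n\le2\theta_{n-1}+2\sum_{k=1}^{n-1}|\theta_k-\theta_{k-1}|\frac{q_n}{q_k}.$$
Under the first alternative of (A2), the sum is at most $W_n(o(1))$. Under the second, it tends to $0$ by dominated convergence. The integral in the statement is at most $|s|\operatorname{Var}f_n$, so it tends to $0$.

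By uniform approximation, it remains to treat $\psi(t)=e^{i\omega t}$ with $\omega\in\Omega\setminus\{0\}$. Choose $s\in G_+$ with $e^{i\omega s}\ne1$, and let $\chi=\psi(t_{k+1})$ on $[t_k,t_{k+1})$. By (2.4), $\chi(t+s)-e^{i\omega s}\chi(t)\to0$. The first part now gives $(1-e^{i\omega s})\int\chi f_n\to0$, and $\int\chi f_n=W_n(\psi(t_{k+1}))$. □

**Lemma 2.4.** *Let $\{u_n\}\subset E$ be relatively compact, with $c_n(\omega)\to c(\omega)$ for every $\omega\in\Omega$. If $\psi:G\to E$ is almost periodic, then $W_n\langle u_k,j(\psi(t_{k+1}))\rangle$ converges. The limit depends only on $c$ and $\psi$, and is $0$ if $c=0$.*

*Proof.* Let $C$ be the closure of $\{u_n\}$. Let $Y$ be the closure of $\{f|_C:f\in E^*\}$ in the space of continuous functions on $C$. By (2.1), $t\mapsto j(\psi(t))|_C$ is almost periodic with values in $Y$. By the approximation theorem [2], it is a uniform limit of finite sums $\sum_l(a_l\cos\omega_lt+b_l\sin\omega_lt)$, and we may take $a_l,b_l\in E^*$.

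For such sums the means converge, and they converge to $0$ if $c=0$. Both properties pass to uniform limits. Applying the second to the difference of two sequences with the same $c$ gives the remaining claim. □

**Lemma 2.5.** *Let $\{x_n\}$ be given by (1.2), and let $R>0$ bound $\|x_0-p\|$ and all $\|u_n-p\|$. Define*
$$y_0=x_0,\qquad z_n=S(\alpha_n)y_n,\qquad y_{n+1}=\beta_nu_n+(1-\beta_n)z_n,$$
*and put $z(t)=z_k$ on $[t_k,t_{k+1})$. Then $y_n$ and $z_n$ lie within $R$ of $p$, both $x_n-y_n$ and $y_{n+1}-z_n$ tend to $0$, and*
$$\|y_b-S(t_b-t_a)y_a\|\le2R\sum_{a\le k<b}\beta_k\qquad(a\le b), \tag{2.5}$$
$$\lim_{t\to\infty}\|z(t+s)-S(s)z(t)\|=0\qquad(s\in G_+). \tag{2.6}$$

*Proof.* The bound by $R$ follows by induction. Hence $\|y_{n+1}-z_n\|\le2R\beta_n$, and induction on $b$ gives (2.5). The right side of (2.5) is at most $2R(t_b-t_a)\sup_{k\ge a}\theta_k$. Together with (2.4), and (2.3) in case (P), this yields (2.6).

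In case (N), $x_n=y_n$. In case (P), (2.3) shows that $e_n=\|x_n-y_n\|$ satisfies
$$e_{n+1}\le(1-\beta_n)e_n+\Lambda^2\alpha_n^2(e_n+R)\le(1-\beta_n/2)e_n+o(\beta_n)$$
for large $n$. Since $\sum\beta_n=\infty$, this forces $e_n\to0$ (see [30]). □

An *invariant mean* is a positive linear functional $m$ on the bounded Borel functions on $[0,\infty)$ with $m(1)=1$ and $m(f(\cdot+1))=m(f)$. It vanishes on functions that tend to $0$ at infinity. We write $m(B)=m(1_B)$.

**Lemma 2.6.** *Let $z:[0,\infty)\to K$ be bounded and piecewise continuous, with $\|z(t+1)-S(1)z(t)\|\to0$. Let $m$ be an invariant mean and $\varepsilon>0$. There is a compact invariant set $D\subset K$, containing $p$, with the following properties.*

*(a) For every nonempty compact $C\subset K$ and every $r>0$,*
$$m\{t:\operatorname{dist}(z(t),C)<\operatorname{dist}(z(t),D)-r\}\le\varepsilon.$$

*(b) Let $u,\eta:[0,\infty)\to K$ be piecewise continuous with relatively compact ranges, and suppose that*
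$$\limsup_{t\to\infty}\bigl(\|z(t)-\eta(t)\|-\operatorname{dist}(z(t),D)\bigr)\le0.$$
*Then $g=\langle u-\eta,j(z-\eta)\rangle$ satisfies $m(g^+)\le\varepsilon\sup|g|$.*

*Proof.* Put $V=S(1)$.

*Step 1: a minimization problem.* Let $Z$ be the Stone space of the algebra of Borel subsets of $[0,\infty)$. Its points $\sigma$ are the ultrafilters of this algebra. The formula $\hat f(\sigma)=\lim_\sigma f$ identifies the bounded Borel functions with the continuous functions on $Z$. Hence $m(f)=\int\hat f\,d\mu$ for a Radon probability measure $\mu$.

Let $\mathcal K$ be the closed convex set of $K$-valued elements of the reflexive space $L^2(\mu;E)$. Each simple Borel function $v:[0,\infty)\to K$ gives an element $\hat v\in\mathcal K$. These elements are dense in $\mathcal K$, because Borel subsets of $Z$ can be approximated in measure by clopen sets.

Put $\tau(\sigma,a)=\lim_\sigma\|z(t)-a\|$. For fixed $\sigma$ this is a type in the sense of [17]. It is continuous in $\sigma$, convex and $1$-Lipschitz in $a$, and differs from $\|a\|$ by at most $\sup\|z\|$. Therefore
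$$\Phi(\varphi)=\Bigl(\int\tau(\sigma,\varphi(\sigma))^2\,d\mu(\sigma)\Bigr)^{1/2}$$
is convex, continuous and coercive on $\mathcal K$. Its minimizers form a nonempty bounded closed convex set. For simple $v$ we have $\Phi(\hat v)^2=m(\|z-v\|^2)$.

*Step 2: a minimizer with invariant distribution.* For simple $v$, define $Uv(t)=Vv(t-1)$ if $t\ge1$, and $Uv(t)=p$ otherwise. Invariance of $m$ and the hypothesis on $z$ give
$$m(\|Uv-Uv'\|^2)=m(\|Vv-Vv'\|^2)\le m(\|v-v'\|^2),$$
$$m(\|z-Uv\|^2)=m(\|Vz-Vv\|^2)\le m(\|z-v\|^2).$$
Thus $U$ induces a nonexpansive self-mapping of $\mathcal K$ with $\Phi\circ U\le\Phi$. By Lemma 2.1, some minimizer $\varphi$ satisfies $U\varphi=\varphi$.

Let $f:K\to\mathbb R$ be bounded and Lipschitz. For simple $v$ we have $m(f\circ Uv)=m(f\circ V\circ v)$. By density,
$$\int f(\varphi)\,d\mu=\int f(U\varphi)\,d\mu=\int f(V\varphi)\,d\mu.$$
So the distribution $\nu$ of $\varphi$ is $V$-invariant. Since $\varphi$ is Bochner measurable, $\nu$ is carried by a complete separable subset of $K$. In particular, $\nu$ is tight and its support has full measure.

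*Step 3: the set $D$.* If $a\in\operatorname{supp}\nu$ and $r>0$, then the open balls of $K$ satisfy
$$\nu(B(V^na,r))=\nu\bigl(V^{-n}B(V^na,r)\bigr)\ge\nu(B(a,r))>0.$$
Only finitely many of these balls can be pairwise disjoint. Hence $\{V^na\}$ is totally bounded.

Choose a compact $C_0\subset\operatorname{supp}\nu$ with $\nu(C_0)\ge1-\varepsilon$. Finite nets of $C_0$ and the nonexpansiveness of $V^n$ show that $\bigcup_nV^nC_0$ is totally bounded. Let $D$ be the closure of $\{p\}\cup\bigcup_{s\in G_+}S(s)C_0$. This set is invariant and compact; in case (P) we use the joint continuity of $S$ on $[0,1]\times K$. The set $H=\{\sigma:\varphi(\sigma)\in D\}$ has measure at least $1-\varepsilon$.

*Step 4: proof of (a).* Passing to a finite $r/2$-net and halving $r$, we may assume that $C$ is finite. Let $v$ be a simple Borel function such that $v(t)$ is a nearest point of $C$ to $z(t)$. Let $B$ be the set in (a), and $\hat B$ the corresponding clopen subset of $Z$. For $\sigma\in\hat B\cap H$,
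$$\tau(\sigma,\hat v(\sigma))\le\lim_\sigma\operatorname{dist}(z(t),D)-r\le\tau(\sigma,\varphi(\sigma))-r.$$
If $\mu(\hat B\cap H)>0$, replacing $\varphi$ by $\hat v$ on this set would decrease $\Phi$. Hence $m(B)=\mu(\hat B)\le\varepsilon$.

*Step 5: proof of (b).* Fix $\gamma>0$. By (2.1), there is $s\in(0,1)$ such that $v=\eta+s(u-\eta)$ satisfies $\langle u-\eta,j(z-v)\rangle\ge g-\gamma$ everywhere. The range of $v$ lies in a compact set $C\subset K$. Wherever $g\ge2\gamma$, (2.2) gives
$$\|z-v\|^2\le\|z-\eta\|^2-2s\gamma.$$
By boundedness, $\|z-v\|\le\|z-\eta\|-2r$ at these times, for some fixed $r>0$. All sufficiently large such times therefore belong to the set in (a). Thus $m(g^+)\le2\gamma+\varepsilon\sup|g|$, and we let $\gamma\to0$. □

## 3. Main Results

**Theorem 3.1.** *Assume (H) and (A1)–(A3). Let $\{u_n\}\subset K$ be relatively compact, and let $\{x_n\}$ be given by (1.2).*

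*(i) The sequence $\{x_n\}$ is relatively compact, and its cluster set is a union of almost periodic orbits.*

*(ii) Let $\{x_n'\}$ be generated with the same $T$ and parameters, from any starting point and relatively compact anchors $\{u_n'\}\subset K$ with Fourier means $c_n'$. If $c_n(\omega)-c_n'(\omega)\to0$ for every $\omega\in\Omega$, then $\|x_n-x_n'\|\to0$.*

*(iii) If $c_n(\omega)\to c(\omega)$ for every $\omega\in\Omega$, then there is $\xi\in\mathcal A$ such that*
$$\|x_n-\xi(t_n)\|\to0.$$
*The orbit $\xi$ depends only on the semigroup $S$ and on $c$.*

*(iv) Suppose that $c_n(0)\to u$. If $c_n(\omega)\to0$ for every $\omega\in\Omega\setminus\{0\}$, or if every orbit in $\mathcal A$ is constant, then $x_n\to Qu$ strongly.*

*Proof.* We use the notation of Lemma 2.5, which allows us to replace $x_n$ by $y_n$.

*Proof of (i).* Suppose that $\{y_n\}$ is not relatively compact. Then some subsequence $\{y_{n_l}\}$ is $3r$-separated, with $r>0$. For every compact $D$ it follows that $\operatorname{dist}(y_{n_l},D)\ge r$ for all large $l$.

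Let $m(f)$ be the limit of $\int ff_{n_l}$ along a free ultrafilter on the indices $l$. By Lemma 2.3, $m$ is an invariant mean. Fix $0<\varepsilon<r^2/(6R^2)$. By (2.6), Lemma 2.6 applies to $z$ and provides a set $D$.

Put $\rho_k=\operatorname{dist}(y_k,D)$, let $\eta_k$ be a nearest point of $D$ to $z_k$, and put $g_k=\langle u_k-\eta_k,j(z_k-\eta_k)\rangle$. Since $D$ is invariant and contains $p$, we have $\|z_k-\eta_k\|\le\rho_k\le R$. Hence $|g_k|\le3R^2$. By (2.2) and (2.1),
$$\begin{aligned}\rho_{k+1}^2&\le\|y_{k+1}-\eta_k\|^2\\&\le(1-\beta_k)\rho_k^2+2\beta_k\langle u_k-\eta_k,j(y_{k+1}-\eta_k)\rangle\\&=(1-\beta_k)\rho_k^2+2\beta_k(g_k+o(1)).\end{aligned}$$
Iterating gives $\rho_n^2\le2W_n(g_k)+o(1)$.

Regard $u_k$, $\eta_k$ and $g_k$ as the values of step functions on $[t_k,t_{k+1})$. Then $W_n(g_k)=\int gf_n$, and Lemma 2.6(b) gives
$$r^2\le2m(g)\le6R^2\varepsilon,$$
a contradiction.

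The cluster set $X$ of $\{y_n\}$ is therefore compact, and it is also the cluster set of $z(t)$ as $t\to\infty$. Let $z(s_l)\to a$ with $s_l\to\infty$, and let $s\in G_+$. By (2.6), $z(s_l+s)\to S(s)a$, and every cluster point $a'$ of $z(s_l-s)$ satisfies $S(s)a'=a$. So $S(s)X=X$, and Lemma 2.2 completes the proof of (i).

*Blocks of indices.* By Lemma 2.2, the space $\mathcal A(X)$ is compact, and there are $\zeta_n\in\mathcal A(X)$ with $\|y_n-\zeta_n(t_n)\|\to0$. Hence every sequence of indices tending to infinity has a subsequence along which
$$\|y_n-\zeta(t_n)\|\to0\quad\text{for some }\zeta\in\mathcal A(X). \tag{3.1}$$
Let $\Gamma$ be the set of all orbits that arise in this way.

Fix $\delta\in(0,1/2)$. For large $b$, let $a=a(b)$ be the largest index below $b$ with $q_b/q_a\le1-\delta$. As $b\to\infty$, we have $a\to\infty$ and $q_b/q_a\to1-\delta$. In particular,
$$\sum_{a\le k<b}\beta_k\le\log(q_a/q_b)\le2\delta$$
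for large $b$. If $\|y_a-\zeta(t_a)\|\to0$ along some subsequence, then (2.5) shows that, eventually along it,
$$\|y_k-\zeta(t_k)\|\le5R\delta\qquad(a\le k\le b). \tag{3.2}$$
Also, for any real sequence $\{g_k\}$ with $W_n(g_k)\to\bar g$,
$$\sum_{a\le k<b}w_{bk}g_k=W_b(g_k)-\frac{q_b}{q_a}W_a(g_k)\to\delta\bar g. \tag{3.3}$$

*Proof of (ii).* Choose $R$ to serve both iterations. Put $e_k=\|y_k-y_k'\|$ and $\ell=\limsup e_k$. Applying (2.2) at each step gives
$$e_b^2\le\frac{q_b}{q_a}e_a^2+2\sum_{a\le k<b}w_{bk}\langle u_k-u_k',j(y_{k+1}-y_{k+1}')\rangle.$$
Let $b\to\infty$ along a subsequence on which $e_b\to\ell$ and (3.2) holds for both iterations, with orbits $\zeta$ and $\zeta'$.

Replace $y_{k+1}-y_{k+1}'$ by $(\zeta-\zeta')(t_{k+1})$. By (2.1) and (3.2), this changes each pairing by an amount that tends to $0$ with $\delta$, uniformly in the indices and orbits. The new sum tends to $0$ by Lemma 2.4 and (3.3). Thus $\ell^2\le(1-\delta)\ell^2+o(\delta)$ as $\delta\to0$, and $\ell=0$.

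*Proof of (iii).* Put $h(v,y,y')=\langle v-y,j(y-y')\rangle$. By Lemmas 2.2–2.4, the limit
$$P(\zeta,\eta)=\lim_nW_n\bigl(h(u_k,\zeta(t_{k+1}),\eta(t_{k+1}))\bigr)$$
exists for all $\zeta,\eta\in\mathcal A$ and depends only on $c$, $\zeta$ and $\eta$. Since $j$ is odd,
$$P(\zeta,\eta)+P(\eta,\zeta)=-d(\zeta,\eta)^2. \tag{3.4}$$
Fix a compact $D\supset X$ with $S(s)D=D$ for all $s\in G_+$. The points $u_k$ and $y_k$ and the set $D$ lie in one compact set, on whose cube $h$ is uniformly continuous. In particular, $P$ is uniformly continuous on $\mathcal A(D)^2$.

Let $\eta\in\mathcal A(D)$, and now put $e_k=\|y_k-\eta(t_k)\|$ and $h_k=h(u_k,y_{k+1},\eta(t_{k+1}))$. We have $\|z_k-\eta(t_{k+1})\|\le e_k$. Pairing $y_{k+1}-\eta(t_{k+1})$ with its image under $j$ therefore gives
$$e_{k+1}^2\le(1-\beta_k)e_ke_{k+1}+\beta_k(h_k+e_{k+1}^2).$$
Using $2e_ke_{k+1}\le e_k^2+e_{k+1}^2$, we obtain
$$e_{k+1}^2\le(1-\beta_k)e_k^2+\beta_k(e_{k+1}^2+2h_k),$$
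and hence
$$e_b^2\le\frac{q_b}{q_a}e_a^2+\sum_{a\le k<b}w_{bk}(e_{k+1}^2+2h_k). \tag{3.5}$$

Given $\zeta'\in\Gamma$, let $b\to\infty$ with $\|y_b-\zeta'(t_b)\|\to0$. By (3.1), we may also assume that $\|y_a-\zeta(t_a)\|\to0$ for some $\zeta\in\Gamma$. Then (3.2) gives $d(\zeta,\zeta')\le5R\delta$.

In the sum in (3.5), replace $y_{k+1}$ by $\zeta(t_{k+1})$, using (3.2) and uniform continuity. Then pass to the limit by (3.3). The result is
$$d(\zeta',\eta)^2\le d(\zeta,\eta)^2+2\delta P(\zeta,\eta)+o(\delta),\qquad\eta\in\mathcal A(D). \tag{3.6}$$
Here $\zeta$ does not depend on $\eta$, and the term $o(\delta)$ is uniform in $\zeta'$ and $\eta$.

We now double the variables, as in Bénilan's uniqueness proof for integral solutions [1]. Take $\zeta_1',\zeta_2'\in\Gamma$, with corresponding $\zeta_1,\zeta_2\in\Gamma$. Two applications of (3.6), the uniform continuity of $P$, and (3.4) give
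$$\begin{aligned}d(\zeta_1',\zeta_2')^2&\le d(\zeta_1,\zeta_2')^2+2\delta P(\zeta_1,\zeta_2')+o(\delta)\\&\le d(\zeta_1,\zeta_2)^2+2\delta\bigl(P(\zeta_2,\zeta_1)+P(\zeta_1,\zeta_2')\bigr)+o(\delta)\\&=(1-2\delta)\,d(\zeta_1,\zeta_2)^2+o(\delta).\end{aligned}$$
So $\Delta=\operatorname{diam}\Gamma$ satisfies $\Delta^2\le(1-2\delta)\Delta^2+o(\delta)$, and $\Delta=0$. Write $\Gamma=\{\xi\}$. By (3.1), $\|y_n-\xi(t_n)\|\to0$.

Given any $\eta\in\mathcal A$, take $D=X\cup\overline{\eta(G)}$. In (3.6) we have $\zeta=\zeta'=\xi$. Dividing by $\delta$ and letting $\delta\to0$ gives
$$P(\xi,\eta)\ge0\qquad\text{for all }\eta\in\mathcal A. \tag{3.7}$$
By (3.4), this inequality has at most one solution. So $\xi$ is determined by $S$ and $c$.

*Proof of (iv).* The point $u$ lies in $K$, because $K$ is closed and convex. Under the first alternative, Lemma 2.3 shows that $\{u_n\}$ has the same limits $c(\omega)$ as the constant sequence $u$. Hence
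$$P(\zeta,\eta)=M\bigl(\langle u-\zeta,j(\zeta-\eta)\rangle\bigr).$$
This expression is unchanged when both orbits are translated by the same time. Every translate of $\xi$ therefore solves (3.7), so $\xi$ is constant.

Under the second alternative, $P(\zeta,\eta)$ exists and equals $\langle u-\zeta,j(\zeta-\eta)\rangle$, since $c_n(0)\to u$. The proof of convergence and of (3.7) used the Fourier means only for the existence of $P$, so it applies unchanged.

In both cases $\xi$ is a fixed point, and (3.7) for constant $\eta$ is (1.4). □

The conditions on the Fourier means cannot be weakened.

**Theorem 3.2.** *Let $E$ be a complex reflexive Banach space whose underlying real norm is uniformly Gâteaux differentiable, and let $K=E$. Fix case (P) or (N), parameters satisfying (A1)–(A3), starting points, and relatively compact sequences $\{u_n\}$ and $\{u_n'\}$. Let $T$ range over the mappings of that case that have a fixed point.*

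*(a) $\|x_n-x_n'\|\to0$ for every $T$ if and only if $c_n(\omega)-c_n'(\omega)\to0$ for every $\omega\in\Omega$.*

*(b) For every $T$ there is $\xi\in\mathcal A$ with $\|x_n-\xi(t_n)\|\to0$ if and only if $c_n(\omega)$ converges for every $\omega\in\Omega$.*

*(c) $\{x_n\}$ converges strongly to a fixed point for every $T$ if and only if $c_n(0)$ converges and $c_n(\omega)\to0$ for every $\omega\in\Omega\setminus\{0\}$.*

*In each statement it is enough to test the mappings $T_\omega=(1+i\omega)I$ in case (P), and $T_\omega=e^{i\omega}I$ in case (N).*

*Proof.* Sufficiency follows from Theorem 3.1. In case (P), $T_\omega$ is pseudocontractive, since differentiating $\|e^{is}x\|^2$ gives $\langle ix,j(x)\rangle=0$. In both cases $S(s)=e^{i\omega s}I$, and Lemma 2.5 gives
$$e^{-i\omega t_n}x_n=b_n(\omega)+o(1).$$
Here $b_n(\omega)=W_n(e^{-i\omega t_{k+1}}u_k)$ is computed with the complex scalars of $E$ itself.

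The almost periodic orbits of $T_\omega$ are the maps $t\mapsto e^{i\omega t}v$, and $F(T_\omega)=\{0\}$ for $\omega\ne0$. So each convergence statement for $T_\omega$ implies the corresponding condition on $b_n(\omega)$. The two components of $c_n(\omega)$ are fixed linear combinations of $b_n(\omega)$ and $b_n(-\omega)$, with frequencies read modulo $2\pi$ in case (N). The conditions on $c_n$ follow. □

Lemma 2.6 also describes the dynamics without an anchor. Following [19], call a bounded function $z:G_+\to K$ an *almost-orbit* if
$$e(t)=\sup_{s\in G_+}\|z(t+s)-S(s)z(t)\|\to0.$$
In case (P) we require piecewise continuity. In case (N) we identify sequences with step functions.

Every orbit is an almost-orbit. In case (P), so is Mann's iteration (1.1) when $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, with $z=x_k$ on $[t_k,t_{k+1})$. Indeed, (2.3) shows first that this sequence is bounded, and then that
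$$\|x_b-S(t_b-t_a)x_a\|=O\Bigl(\sum_{k\ge a}\alpha_k^2\Bigr).$$

**Theorem 3.3.** *Assume (H), and let $z$ be an almost-orbit. There is $\xi\in\mathcal A$ such that, for every $v\in K$,*
$$\lim_{l\to\infty}\ \sup_{a\ge0}\ \frac1l\int_a^{a+l}\bigl\langle v-\xi(t),j(z(t)-\xi(t))\bigr\rangle^+dt=0.$$
*If $K=E$, the same holds with the integrand $|\langle v,j(z(t)-\xi(t))\rangle|$, for every $v\in E$.*

*Proof.* For a nonempty compact invariant set $D$ we have
$$\operatorname{dist}(z(t+s),D)\le\operatorname{dist}(z(t),D)+e(t).$$
Hence $r(D)=\lim_t\operatorname{dist}(z(t),D)$ exists. Take $D$ from Lemma 2.6, for some invariant mean and $\varepsilon=1/2$. Then $r(D)\le r(D')$ for every nonempty compact invariant $D'$. Otherwise, the set in Lemma 2.6(a) with $C=D'$ would contain a half-line for small $r$, and would have mean $1$.

The compact set $D_\infty=\bigcap_sS(s)D$ satisfies $S(s)D_\infty=D_\infty$, and $\operatorname{dist}(S(s)a,D_\infty)\to0$ for $a\in D$. Taking $a$ nearest to $z(n)$ gives $r(D_\infty)\le\operatorname{dist}(z(n),D)+e(n)$. Thus $r(D_\infty)\le r(D)$.

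By Lemma 2.2, there is $\xi_n\in\mathcal A(D_\infty)$ such that $\xi_n(n)$ is a nearest point of $D_\infty$ to $z(n)$. Then
$$\limsup_t\|z(t)-\xi_n(t)\|\le\operatorname{dist}(z(n),D_\infty)+e(n).$$
A cluster point $\xi$ of $\{\xi_n\}$ therefore satisfies
$$\limsup_t\|z(t)-\xi(t)\|\le r(D)\le r(D')$$
for every nonempty compact invariant $D'$.

Lemma 2.6(b) now applies with $\eta=\xi$ and $u\equiv v$, for every invariant mean and every $\varepsilon$. So all invariant means vanish on the integrand. An ultrafilter limit of averages over intervals whose lengths tend to infinity is an invariant mean, and the first claim follows. If $K=E$, use $u=\xi\pm v$ instead. □

For a linear contraction on a Hilbert space, Theorem 3.3 is the Jacobs–de Leeuw–Glicksberg splitting [11]. The closest nonlinear results known to us are those of Bruck and Reich [5] and of Ruess and Summers [24]. The former treats averages without absolute values, with a fixed point in place of $\xi$. The latter proves weak almost periodicity for asymptotically isometric motions in uniformly convex spaces. A relative of Theorem 3.1(i), for accretive evolution equations on a bounded time interval, appears in Bothe [3].

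Theorem 3.1 is deterministic. For random perturbations it therefore gives one exceptional null set for all mappings at once.

**Corollary 3.4.** *Let $E$ be as in (H), and let $\beta_n=1/(n+2)$. Let $\{u_n\}$ be a stationary ergodic sequence with mean $u$ and values in a compact set $C\subset E$. With probability one, the following hold simultaneously for all $K\supset C$, $T$, $x_0$ and $\{\alpha_n\}$ satisfying (H) and (A1)–(A3).*

*(a) In case (P), $x_n\to Qu$.*

*(b) In case (N), $\|x_n-\xi(n)\|\to0$ for some $\xi\in\mathcal A$. If $\{u_n\}$ is weakly mixing, then $x_n\to Qu$.*

*Proof.* Here $w_{nk}=1/(n+1)$.

(a) Put $v_k^N=N^{-1}(u_k+\dots+u_{k+N-1})-u$. By Birkhoff's theorem, almost surely $W_n(\|v_k^N\|)\to\mathbb E\|v_0^N\|$ for all $N$. By the mean ergodic theorem, $\mathbb E\|v_0^N\|\to0$ as $N\to\infty$. Since $\alpha_k\to0$, shifting indices shows that
$$W_n\bigl(e^{-i\omega t_{k+1}}(u_k-u-v_k^N)\bigr)\to0$$
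for all $N$ and $\omega$. Hence $W_n(e^{-i\omega t_{k+1}}(u_k-u))\to0$. Apply Lemma 2.3 and Theorem 3.1(iv).

(b) The means $c_n(\omega)$ lie in a fixed compact set, so their convergence can be tested with countably many functionals. By the Wiener–Wintner theorem [28], almost surely they converge for all $\omega$. Under weak mixing the limits vanish for $\omega\ne0$. Apply Theorem 3.1(iii) and (iv). □

**Remark 3.5.** Condition (1.3) is equivalent to $|\theta_n-\theta_{n-1}|=o(\beta_n\theta_n)$, which implies (A2). By Lemma 2.3, a convergent sequence $\{u_n\}$ satisfies the first alternative of Theorem 3.1(iv). So Theorem 1.1 is a special case. Our conditions also admit $\beta_n=1/(n+2)$ and $\alpha_n=(n+1)^{-3/4}$, which (1.3) excludes.

The second alternative of Theorem 3.1(iv) holds in case (N) when $T$ is averaged. Indeed, $\|\xi(n+1)-\xi(n)\|$ is constant by Lemma 2.2 and tends to $0$ by [15]. For such mappings only the weighted mean of the anchors matters.

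**Remark 3.6.** Relative compactness of the anchors cannot be replaced by boundedness. In case (N), let $T$ be the right shift on $\ell^2$, with basis $\{e_n\}$. Take $\beta_n=1/(n+2)$, $x_0=e_0$ and $u_n=e_{n+1}$. Then $c_n(\omega)\to0$ for every $\omega$, but $x_n=e_n$.

**Remark 3.7.** In case (N), Theorem 3.1(iii) fails in every Banach space that is not smooth. Let $y$ be a unit vector with more than one norming functional, and let $\phi(x)$ be the minimum of $\langle x,f\rangle$ over these functionals $f$. Then $\phi$ is $1$-Lipschitz and positively homogeneous, and $\phi(x+sy)=\phi(x)+s$. Thus $Tx=\phi(x)y$ is a nonexpansive retraction, and all its almost periodic orbits are constant.

Some $v$ satisfies $\phi(v)+\phi(-v)<0$. After adding a multiple of $y$ and rescaling, we may assume that $\phi(v)=\phi(-v)=-1$. Let $\epsilon_n$ be the Rudin–Shapiro signs, for which $\sum_{k<n}\epsilon_ke^{ik\omega}=O(\sqrt n)$ [23].

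Take $\beta_n=1/(n+2)$. Put $u_n=\epsilon_nv$ for $n\in\bigcup_l[4^l,2\cdot4^l)$, and $u_n=0$ otherwise. Then $c_n(\omega)\to0$ for every $\omega$. However,
$$\phi(x_n)=q_n\phi(x_0)+W_n(\phi(u_k))$$
has both $-1/3$ and $-2/3$ as cluster points. In finite dimensions, therefore, Theorem 3.1(iii) holds in case (N) exactly for the smooth norms.
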